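# When Coordinate Descent Needs Smoothing: A Sharp Friction Law for High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile loss is routinely smoothed because coordinate descent can fail on non-smooth objectives. We determine when this precaution is needed on typical data, and how wide the smoothing must be. For Gaussian designs with $n$ observations and $p$ features, the kinks of the loss act like dry friction of size $p/n$. Above this gradient level, randomized exact coordinate descent progresses as on a smooth function, even with a polynomially small smoothing width $\delta$. Below it, the iterates barely move. This gives a phase transition, sharp up to logarithms, in the smallest eigenvalue $\mu$ of the feature covariance. If $\mu\gg p/n$, about $1/\mu$ sweeps give the accuracy of the exact estimator. If $\mu\ll p/n$, the squared error can plateau at $p^2/(n^2\mu)$, far above the statistical rate. For $\sqrt p/n\le\delta\le p/n$, the plateau lasts about $p/(n\delta\mu)$ sweeps. Without smoothing, standard line-search methods never leave it.

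## 1. Introduction

Regression models with many features are now fitted routinely, and coordinate descent is among the main reasons. It needs no matrix factorization, and its updates are cheap. For quantile regression (Koenker & Bassett, 1978), each exact update is a weighted quantile. However, the convergence theory of Tseng (2001) does not cover the non-differentiable check loss, and Li & Arce (2004) gave five data points on which the method converges to a wrong answer.

The usual remedy is to smooth the loss (Madsen & Nielsen, 1993; Chen, 2007; Yi & Huang, 2017). The finite smoothing algorithm of Tang, Zhang & Wang (2024), our starting point, runs coordinate descent on a loss smoothed over a width $\delta$. It shrinks $\delta$ and adds equality constraints to recover the exact solution. Worst-case bounds for smoothed problems grow polynomially in $1/\delta$ (Nesterov, 2005; 2012), but they do not say whether this cost is paid on typical data.

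The empirical evidence is mixed. Wu & Lange (2008) found unsmoothed coordinate descent reliable, and it remains in use (Peng & Wang, 2015; Naik & Kundu, 2026). Kim & Basu (2025) saw it stick, added random perturbations, and left its convergence analysis open. Positive theory exists for subgradient methods, which can exploit the smoothing effect of the noise (Shen et al., 2023). Negative theory for line-search methods rests on constructed functions (Wolfe, 1975; Asl & Overton, 2020). We know of no earlier result that locates the boundary between success and failure in a statistical model.

We locate that boundary. Our main result is a *friction inequality*: every unit of distance that coordinate descent travels costs about $p/n$ in objective value, apart from a slow creep. It holds from every starting point, and it holds for smoothed losses, which have no spurious fixed points. A matching descent inequality shows that $p/n$ is the right level.

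Section 2 presents the two inequalities, Section 3 derives the phase transition, and Section 4 discusses what remains open. Proofs are in the appendix.

## 2. The Friction Law

### 2.1. Motivation and Setting

We observe $n$ independent copies of $y=x^\top\beta^*+\varepsilon$, where $x\sim N(0,\Sigma)$ in $\mathbb R^p$. The noise is independent of $x$ and has a finite mean and a bounded, continuous, positive density. Write $\|w\|_\Sigma^2=w^\top\Sigma w$ and $\mu=\lambda_{\min}(\Sigma)$.

**Assumption.** For a constant $\kappa\ge2$, we have $\Sigma\preceq\kappa I$ and $\det\Sigma\ge\kappa^{-p}$, and every principal submatrix of order at most $p/\kappa$ has eigenvalues at least $1/\kappa$.

An example is $\Sigma=I-(1-\mu)\mathbf 1\mathbf 1^\top/p$ with $2^{-p}\le\mu\le1$. These features are almost uncorrelated, but their sum is nearly constant when $\mu$ is small.

Fix $\tau\in(0,1)$ and let $\rho(r)=\max\{\tau r,(\tau-1)r\}$. The smoothed loss of Tang et al. (2024) is $H(r)=\mathbb E\rho(r-U)$, with $U$ uniform on $[-\delta,\delta]$. For $0\le\delta\le p/n$, set
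$$F(\beta)=\frac1n\sum_{i=1}^nH(r_i(\beta)),\qquad r_i(\beta)=y_i-x_i^\top\beta .$$
Let $\widehat\beta$ be a minimizer, and let $\Gamma(\beta)=F(\beta)-F(\widehat\beta)$.

At step $t$, *exact coordinate descent* draws a coordinate $j_t$ uniformly and minimizes $F$ along it, breaking ties by any fixed rule. Thus $\beta_t=\beta_{t-1}+u_te_{j_t}$. A *sweep* is $p$ steps. The start may be any point, even a data-dependent one, of
$$\mathcal L=\Big\{\beta:F(\beta)\le\max_{\|\beta'-\beta^*\|_\Sigma\le2}F(\beta')\Big\}.$$

Throughout, $\ell=\log n$, and $\Lambda$ denotes a fixed power of $\ell$ that may change between occurrences. Constants $c,C$ depend only on $\kappa$, $\tau$ and the noise law. We let $n\to\infty$ with $\ell^{C}\le p\le n/\ell^{C}$ for a large $C$. **Every theorem holds on an event for the data whose probability tends to one.** Expectations in the theorems are over the coordinate choices.

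At a minimizer of the unsmoothed loss, $p$ residuals vanish, and a zero subgradient requires fractional multipliers on those observations. At a differentiable point, every multiplier is $\tau$ or $\tau-1$. Our first result says that no choice of $\beta$ can cancel this rounding error.

**Theorem 2.1 (gradient gap).** *Let $\beta\in\mathcal L$ have at most $p/\ell^8$ residuals in $[-\delta,\delta]$. Then every $g\in\partial F(\beta)$ has at least $p/(2\ell)$ coordinates of magnitude at least $\sqrt p/(2n\ell^3)$. In particular, $\|g\|_2\ge p/(n\Lambda)$.*

### 2.2. Friction and Descent

A gradient lower bound suggests a bound on path length, as in the Łojasiewicz argument (Absil et al., 2005). For exact coordinate descent this does not follow directly. A cluster of small residuals can block most coordinates while others take long steps at almost no cost. We show that such steps disperse the cluster and so cannot be repeated often.

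**Theorem 2.2 (friction).** *For $0\le\delta\le p/n$, every $\beta_0\in\mathcal L$ and every integer $T\ge1$,*
$$\frac1{\sqrt p}\,\mathbb E\sum_{t=1}^{Tp}|u_t|\le\Lambda\left[\frac np\,\Gamma(\beta_0)+T\Big(\delta+\frac{\sqrt p}n\Big)\right].\tag{1}$$

The left side bounds, up to a constant, the movement along any unit vector with entries $O(p^{-1/2})$. The next result shows that friction is negligible once the gradient is well above $p/n$.

**Theorem 2.3 (descent).** *For $n^{-\kappa}\le\delta\le p/n$ and every $\beta_0\in\mathcal L$,*
$$\mathbb E\,[F(\beta_0)-F(\beta_p)]\ge\frac{\|\nabla F(\beta_0)\|_2^2}{\Lambda}-\Big(\frac pn\Big)^2.\tag{2}$$

The standard descent bound is proportional to $\delta$. Inequality (2) has no such factor.

## 3. Consequences for Coordinate Descent

### 3.1. The Phase Transition

We measure accuracy by $\mathcal R(\beta)=\|\beta-\beta^*\|_\Sigma^2$. The minimizer satisfies $\mathcal R(\widehat\beta)\le Cp/n$. Call $\Sigma$ *delocalized* if the eigenvalue $\mu$ has a unit eigenvector $v$ with $\|v\|_\infty\le\kappa/\sqrt p$, as in the example above.

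**Theorem 3.1.**

*(a) Let $n^{-\kappa}\le\delta\le p/n$ and $\beta_0\in\mathcal L$. Then*
$$\mathbb E\mathcal R(\beta_{Tp})\le\begin{cases}\dfrac{Cp}n+\dfrac{\Lambda p^2}{n^2\mu},& T\ge\dfrac\Lambda\mu,\\[2mm]\dfrac{Cp}n,& T\ge\dfrac{\Lambda p}{n\delta\mu}.\end{cases}$$

*(b) Let $0\le\delta\le p/n$, and let $\Sigma$ be delocalized with $(p/n)^2\le\mu\le p/(n\Lambda)$. There is a deterministic $\beta^*$ with $\|\beta^*\|_\Sigma\le1$ such that, from $\beta_0=0$ and with probability tending to one,*
$$\mathcal R(\beta_t)\ge\frac{p^2}{\Lambda n^2\mu}\tag{3}$$
*throughout the first $(\Lambda\mu)^{-1}\min\{p/(n\delta),\sqrt p\}$ sweeps.*

The height of the plateau therefore matches in (a) and (b), and so does its duration when $\delta\ge\sqrt p/n$. Table 1 summarizes the result.

*Table 1. Sweeps needed to reach error $O(p/n)$, up to logarithms, for delocalized $\Sigma$ and the worst signal with $\|\beta^*\|_\Sigma\le1$.*

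| Design | Smoothing width | Sweeps |
|---|---|---|
| $\mu\gg p/n$ | $n^{-\kappa}\le\delta\le p/n$ | at most $1/\mu$ |
| $(p/n)^2\le\mu\ll p/n$ | $\sqrt p/n\le\delta\le p/n$ | $p/(n\delta\mu)$, both bounds |
| $(p/n)^2\le\mu\ll p/n$ | $0\le\delta<\sqrt p/n$ | at least $\sqrt p/\mu$ |

For well-conditioned designs, any polynomially small width suffices. For ill-conditioned designs, a width of about $p/n$ is necessary and sufficient to retain the $1/\mu$ sweep count of least squares.

### 3.2. Permanent Failure Without Smoothing

For two other standard step rules, the creep term in (1) disappears.

**Theorem 3.2.** *Let $\delta=0$ and $\beta_0\in\mathcal L$.*

*(a) Fix $c_0>0$. Consider any sequence of differentiability points in which each step $w=\beta_t-\beta_{t-1}$ lowers $F$ by at least $c_0\|g\|_\infty\|w\|_1$, or by at least $c_0\|g\|_2\|w\|_2$, where $g=\nabla F(\beta_{t-1})$. Then*
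$$\frac1{\sqrt p}\sum_{t=1}^\infty\|\beta_t-\beta_{t-1}\|_1\le\Lambda\,\frac np\,\Gamma(\beta_0).$$
*In the setting of Theorem 3.1(b), inequality (3) holds for all $t$.*

*(b) Fix $\omega\in(0,1)$, and multiply each randomized exact step by $\omega$. Then*
$$\frac1{\sqrt p}\,\mathbb E\sum_{t=1}^\infty|u_t|\le\Lambda\,\frac{n^2}{p^{3/2}}\,\Gamma(\beta_0).$$
*If $\Sigma$ is delocalized, $\mu\le p^3/(\Lambda n^4)$, $\beta^*=v/\sqrt\mu$ and $\beta_0=0$, then $\inf_t\mathcal R(\beta_t)\ge1/4$ with probability tending to one.*

Part (a) covers greedy coordinate descent and gradient descent with an Armijo line search. Both converge, but to a statistically inferior estimator.

## 4. Conclusion and Discussion

The failure that motivates smoothing occurs on ordinary Gaussian data, and the single scale $p/n$ governs it. This scale is the gradient level at which progress stalls, the eigenvalue at which the stall becomes statistically visible, and the smoothing width that removes it.

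Several questions remain. For undamped steps at $\delta=0$, we prove a plateau of about $\sqrt p/\mu$ sweeps, but not that it lasts forever. We do not claim that the threshold in Theorem 3.2(b) is sharp, and we have not optimized the logarithms. Our results concern the unpenalized problem. Sparse penalties, the hinge loss, cyclic order and the constrained subproblems of Tang et al. (2024) are not covered.

## A. Technical Proofs

We work with $f=nF$ and put $Z=X\Sigma^{-1/2}$, where $X$ is the design matrix. Subgradients of $f$ have the form $g=-X^\top\psi$, with $\psi_i\in\partial H(r_i)\subseteq[\tau-1,\tau]$.

For $g'\in\partial f(\beta')$, define
$$D(\beta,\beta')=f(\beta)-f(\beta')-g'^\top(\beta-\beta').$$
This is a sum of nonnegative terms, one per row. A row whose two residuals lie on opposite sides of $[-\delta,\delta]$ contributes $|r_i(\beta)|$. After an exact step we can choose $g'_{j_t}=0$, so the decrease $\Delta_t=f(\beta_{t-1})-f(\beta_t)$ equals $D(\beta_{t-1},\beta_t)$.

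### A.1. Preliminary Bounds

We use two standard facts. First, an $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+z$, except with probability $e^{-z^2/2}$. Second, with probability tending to one, every intersection $E$ of two halfspaces in $\mathbb R^{p+1}$ contains a number $N(E)$ of observations satisfying
$$\tfrac12nP(E)-Cp\ell\le N(E)\le2nP(E)+Cp\ell.\tag{4}$$
This is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1).

**Lemma A.1.** *There is a constant $R$ such that the following hold with probability tending to one, where $\mathcal B=\{\beta:\|\beta-\beta^*\|_\Sigma<R\}$.*

*(a) All $|x_{ij}|\le\ell$. For all row sets $S$ and column sets $J$, we have $\|Z_S\|^2\le C(p+|S|\ell)$ and $\|X_{S,J}\|^2\le C(|S|+|J|)\ell$. For each $w$, at most $Cp/\ell^2$ rows have $|x_i^\top w|>\ell\|w\|_\Sigma$.*

*(b) For all $\beta$ and $h\ge0$, at most $C(nh+p\ell)$ rows have $|r_i(\beta)|\le h$.*

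*(c) $\mathcal L\subseteq\mathcal B$, and $F\le C$ on $\mathcal L$.*

*(d) If $\beta,\beta'\in\mathcal B$ and $d=\|\beta-\beta'\|_\Sigma\ge Cp\ell/n$, then $D(\beta,\beta')\ge cnd^2$.*

*(e) Subgradients $g,g'$ at any $\beta,\beta'$ satisfy $\|g-g'\|_2\le\Lambda(n\|\beta-\beta'\|_\Sigma+p)$.*

*Proof.* The first three bounds in (a) follow by union bounds. If $S$ is the set of rows in the last claim, then $|S|\ell^2\le\|Z_S\|^2\le C(p+|S|\ell)$, which proves that claim. Part (b) follows from (4) and the bounded noise density.

For (c), inequality (4) gives $\|Xw\|_1\ge cn\|w\|_\Sigma$ for all $w$. Also $\sum_i|\varepsilon_i|\le Cn$ and $\|Z\|\le3\sqrt n$. Hence
$$c\|\beta-\beta^*\|_\Sigma-C\le F(\beta)\le C\|\beta-\beta^*\|_\Sigma+C.$$

For (d), with probability at least $c$ we have both $x^\top(\beta-\beta')\ge3d$ and $|x^\top(\beta'-\beta^*)|\le10R$. Given such an $x$, the event $r(\beta')\in[d,2d]$ has probability at least $cd$. By (4), at least $cnd$ rows have $r_i(\beta')\ge d$ and $r_i(\beta)\le-d$. Each contributes at least $d$.

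For (e), write $d=\|\beta-\beta'\|_\Sigma$. A row with $\psi_i\ne\psi_i'$ has $|r_i(\beta)|\le\delta+\ell d$ or $|x_i^\top(\beta-\beta')|>\ell d$. There are at most $C\ell(nd+p)$ such rows. Apply the bound on $\|Z_S\|$ to them. □

### A.2. Proof of Theorem 2.1

We adapt the first-moment argument used for discrepancy lower bounds (see Spencer, 1985). The main task is to show that few sign vectors are candidates.

Call $\pi\in\{\tau-1,\tau\}^n$ a *pattern* if $\pi_i=\rho'(r_i(\beta))$ for some $\beta\in\mathcal B$ with no zero residual. Put $G=\sqrt p/(2\ell^3)$ and
$$\mathcal A=\{g:\|g\|_\infty\le n\ell,\ \#\{j:|g_j|>2G\}\le p/\ell\}.$$
The set $\mathcal A$ is covered by $2^p(n^2)^{p/\ell}\le C^p$ cubes of side $4G$. We show that no pattern has $X^\top\pi\in\mathcal A$.

Use the subscripts 1 and 2 for the first $n-p$ rows and the last $p$ rows. We may assume that $\|X_2\|\le C\sqrt p$, and that Lemma A.1(a), (b) and (d) also hold for the first block with $\delta=0$.

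If $X^\top\pi\in\mathcal A$, then $X_1^\top\pi_1$ lies in one of $C^p$ fixed balls of radius $Cp$. The image of such a ball under $\Sigma^{-1/2}$ has all semi-axes at least $cp$. Since $\det\Sigma\ge\kappa^{-p}$, a volume bound covers the image by $C^p$ balls of radius $p$. Thus $Z_1^\top\pi_1$ lies in one of $C^p$ fixed balls of radius $p$.

Suppose $\beta$ and $\beta'$ produce points in the same ball, and let $d=\|\beta-\beta'\|_\Sigma$. For the first block,
$$D(\beta,\beta')\le(g-g')^\top(\beta-\beta')\le2pd,$$
so Lemma A.1(d) gives $d\le Cp\ell/n$.

Fix $\beta$. By Lemma A.1(a) and (b), the two patterns can differ only on a fixed set of $Cp\ell^2$ rows and on at most $Cp/\ell^2$ further rows. An arrangement of $N\ge p$ hyperplanes in $\mathbb R^p$ has at most $(eN/p)^p$ cells. The further rows can be chosen in at most $C^p$ ways. In total there are at most $(C\ell^2)^p$ candidates for $\pi_1$, and they are determined by the first block.

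Condition on that block. For each of the $2^p$ choices of $\pi_2$, the vector $X_2^\top\pi_2\sim N(0,\|\pi_2\|_2^2\Sigma)$ has density at most $(C/\sqrt p)^p$. The probability that some pattern lands in $\mathcal A$ is therefore at most
$$(C\ell^2)^p\,(CG/\sqrt p)^p\le(C/\ell)^p\to0.$$
Since $\|X^\top\pi\|_\infty\le n\ell$, every pattern gives more than $p/\ell$ coordinates of magnitude above $2G$.

Now let $\beta$ be as in the theorem, with multiplier vector $\psi$. The pattern $\pi$ of a nearby generic point differs from $\psi$ on at most $K=p/\ell^8$ rows. Lemma A.1(a) gives $\|X^\top(\psi-\pi)\|_2^2\le CKp$. So at most $CKp/G^2\le p/(2\ell)$ coordinates change by more than $G$. Dividing by $n$ completes the proof. □

### A.3. Proof of Theorem 2.2

Set $k_0=G/(2\ell)$ and $L=\ell^2$. For $h>0$ with $h\ge\delta k_0/K$, let
$$S(\beta,h)=\{i:|r_i(\beta)|\le\delta+h\}.$$
Call $\beta$ *open at $h$* if $|S(\beta,h)|<k_0\max\{1,\delta/h\}$. Let $b(\beta)$ be the supremum of such $h$, or zero if there is none.

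**Lemma A.2.** *$\mathbb E[\Delta_t\mid\beta_{t-1}]\ge k_0\,b(\beta_{t-1})/(2\ell)$.*

*Proof.* Suppose $\beta_{t-1}$ is open at $h$. Then $|S(\beta_{t-1},h)|\le K$, so Theorem 2.1 gives $|g_{j_t}|\ge G$ with probability at least $1/(2\ell)$.

A coordinate move of length at most $h/\ell$ changes only the multipliers in $S(\beta_{t-1},h)$, each by at most $1/\max\{1,\delta/h\}$. The slope changes by at most $\ell k_0=G/2$. Hence the exact step gains at least $Gh/(2\ell)=k_0h$. □

The next lemma says that any large set of rows looks generic outside a few columns.

**Lemma A.3.** *With probability tending to one, for every $S$ with $|S|\ge k_0$ and every $s\in\{\pm1\}^S$, there is a set $J$ of at most $\Lambda$ columns with the following property. Let $j\notin J$ and $\xi\in\{\pm1\}$, and let $w$ vanish on $J$ and satisfy*
$$\|w\|_1\le L,\qquad|w_j|\le1\le\max_{l\ne j}|w_l|.\tag{5}$$
*Then at least $c|S|/L$ rows $i\in S$ have $s_ix_i^\top w\in[\frac14,\frac12]$ and $\xi s_ix_{ij}\in[1,2]$.*

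*Proof.* Put $k=|S|$, $q=\lceil\ell^8\rceil$ and $N=\lceil\ell^4\rceil$. A *test* is a triple $(w,j,\xi)$ satisfying (5), where $w$ has at most $q$ nonzero entries, all multiples of $1/n$. There are at most $n^{Cq}$ tests. The *footprint* of a test is $\operatorname{supp}(w)\cup\{j\}$. Row $i$ *passes* if $s_ix_i^\top w\in[0.3,0.45]$ and $\xi s_ix_{ij}\in[1,2]$.

Fix $S$, $s$ and $N$ tests with disjoint footprints. On the union of the footprints, the Assumption lets us write $s_ix_i=x_i'+\kappa^{-1/2}z_i$. Here $z_i$ is standard Gaussian, and $x_i'$ is an independent centered Gaussian with covariance at most $\kappa I$.

Except with probability $2e^{-kN}$, the sum of $(x_i'^\top w/\|w\|_2)^2+(x_{ij}')^2$ over all row–test pairs is at most $CkN$. Then at least half of the pairs have $|x_i'^\top w|\le C\|w\|_2$ and $|x_{ij}'|\le C$.

Given the $x_i'$, all pairs are independent, and each pair in this half passes with probability at least $c/L$. To see this, first require $z_{ij}$ to lie in a bounded interval of constant length. Next require $\sum_{l\ne j}w_lz_{il}$ to lie in an interval of constant length. By (5), this sum has standard deviation in $[1,L]$, and the interval is within $C$ standard deviations of zero.

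Say that a test *fails* if fewer than $c_1k/L$ rows pass it, where $c_1$ is small. By Chernoff's bound, all $N$ tests fail with probability at most $3e^{-ckN/L}$. This beats the $(2n)^kn^{CqN}$ choices, even after summing over $k\ge k_0$. So a maximal family of failing tests with disjoint footprints has fewer than $N$ members. Let $J$ be the union of their footprints. No test avoiding $J$ fails.

For general $w$, keep its $q$ largest entries and round them toward zero to multiples of $1/n$. This yields a test avoiding $J$, and rounding changes each $x_i^\top w$ by at most $q\ell/n$. Split the discarded part $w'$ into blocks of $q$ entries in decreasing order of magnitude, as in Candès et al. (2006). The Euclidean norms of the blocks sum to at most $L/\sqrt q$, so
$$\|X_Sw'\|_2^2\le Ck\ell L^2/q=o(k/L).$$
Only $o(k/L)$ rows therefore move by more than $0.01$. □

**Classifying the steps.** Let $A=\sum_{t\le Tp}|u_t|$ and $a_0=100\max\{\delta k_0/K,1/n\}$. A step with $|u_t|\ge a_0$ has a *scale* $a\in\{a_0,2a_0,4a_0,\dots\}$, defined by $a\le|u_t|<2a$. Fix a small constant $c_2$, and assign each step to the first applicable class:

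1. *short*, if $|u_t|<a_0$;
2. *costly*, if $\Delta_t\ge c_2k_0|u_t|/L$;
3. *open*, if $\beta_{t-1}$ is open at $a/100$;
4. *free*, otherwise.

We have $\sum_t\Delta_t\le n\Gamma(\beta_0)$, and an open step has $|u_t|\le200b(\beta_{t-1})$. By Lemma A.2, the first three classes have expected total length at most
$$Tpa_0+CLn\Gamma(\beta_0)/k_0.\tag{6}$$
By Lemma A.1(d), every step longer than $a_1=Cp\ell/n$ is costly. Free steps thus occupy at most $2\ell$ scales.

**Exceptional coordinates.** If $\beta$ is not open at $a/100$, let $J(\beta,a)$ be the set given by Lemma A.3 for $S(\beta,a/100)$ and the signs of its residuals, with $\operatorname{sign}0=1$. Otherwise let $J(\beta,a)$ be empty.

Before step $t$, form a set $E_t$ as follows. For each scale $a\le a_1$, include $J(\beta_{t-1},a)$. Let $t'<t$ be the latest free step of scale $a$, if there is one. If $\|\beta_{t-1}-\beta_{t'-1}\|_1\le La$, also include
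$$J(\beta_{t'-1},a)\cup\{j:|\beta_{t-1,j}-\beta_{t'-1,j}|\ge a\}.$$
Call step $t$ *exceptional* if $j_t\in E_t$. The set $E_t$ is determined by the past and has size at most $\Lambda$. So the number $N_{\rm ex}$ of exceptional steps satisfies $\mathbb EN_{\rm ex}\le\Lambda T$.

*Claim 1. A free step of scale $a\le25\delta$ is exceptional.*

Suppose not, and put $h=a/100\le\delta/4$. Apply Lemma A.3 with $\xi=\operatorname{sign}u_t$ and $w=e_l$, for any $l\notin J(\beta_{t-1},a)\cup\{j_t\}$. It gives at least $ck_0\delta/(hL)$ rows for which $s_ir_i$ starts in $[0,\delta+h]$ and decreases at a speed in $[1,2]$.

These residuals lie in $[-\delta,\delta]$ while the distance $z$ traveled is in $[h,2h]$. On that interval, the second derivative of $f$ along the step is at least $ck_0/(hL)$. Hence
$$\Delta_t=\int_0^{|u_t|}zf''(z)\,dz\ge ck_0h/L.$$
For small $c_2$ the step is costly, a contradiction.

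*Claim 2. Let $t'<t$ be consecutive free steps of scale $a>25\delta$. Then one of the steps $t',\dots,t$ is exceptional, or the steps $t',\dots,t-1$ have total length above $La$.*

Suppose neither holds, and put $w=(\beta_{t-1}-\beta_{t'-1})/a$. None of these steps uses a coordinate in $J(\beta_{t'-1},a)$. The coordinate $j_{t'}$ is not used again, so $|w_{j_{t'}}|\ge1$. Also $|w_{j_t}|<1$ and $\|w\|_1\le L$.

Apply Lemma A.3 to $S(\beta_{t'-1},a/100)$, with $j=j_t$ and $\xi=-\operatorname{sign}u_t$. These rows satisfy $0\le s_ir_i(\beta_{t'-1})\le a/20$. At least $ck_0/L$ of them therefore have
$$s_ir_i(\beta_{t-1})\in[-a/2,-a/5],\qquad s_ir_i(\beta_t)\ge a/2 .$$
Each contributes at least $a/5$ to $\Delta_t$. Step $t$ is then costly, a contradiction.

**Conclusion.** By the two claims, there are at most $1+2N_{\rm ex}+A/(La)$ free steps of scale $a$. Summing over scales, their total length is at most
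$$4a_1(1+2N_{\rm ex})+4\ell A/L\le4a_1(1+2N_{\rm ex})+A/2.$$
Adding (6) and rearranging gives
$$\mathbb EA\le\Lambda\big[n\Gamma(\beta_0)/\sqrt p+T(\delta\sqrt p+p/n)\big],$$
which is (1). □

## B. Iteration Complexity Analysis

### B.1. Proof of Theorem 2.3

Let $m=\lfloor p/\kappa\rfloor$. A *short path* is a sequence in $\mathcal B$ with at most $m$ coordinate steps, of arbitrary lengths, that uses no coordinate more than $\ell$ times. Let $d$ be the Euclidean distance between its ends. Let $B$ be the set of steps whose coordinate is used exactly once. By the Assumption, $\|\cdot\|_2$ and $\|\cdot\|_\Sigma$ are equivalent on the coordinates used. In particular, $d$ and all step lengths are at most $C$.

**Lemma B.1.** *Let $\delta\ge n^{-\kappa}$. With probability tending to one, every short path satisfies*
$$\sum_{t\in B}\|\psi(\beta_t)-\psi(\beta_{t-1})\|_1^2\le\Lambda(nd+p)^2,\tag{7}$$
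$$n^2d^2\le\Lambda\Big(n\sum_tD(\beta_{t-1},\beta_t)+p^2\Big).\tag{8}$$

*Proof.* Given the coordinate sequence, and on the event of Lemma A.1, all terms are $n^C$-Lipschitz in $\Sigma^{1/2}\beta_0$ and the step lengths. So it suffices to treat a net of $e^{Cp\ell}$ fixed short paths, each with failure probability at most $e^{-p\ell^2}$. Fix such a path.

*Proof of (7).* Steps shorter than $n^{-C}$ contribute at most 1 in total, so remove them from $B$. The difference $|H'(r)-H'(r')|$ is the probability that $U$ lies between $r$ and $r'$. For a nonnegative unit vector $\alpha\in\mathbb R^B$, it follows that
$$\sum_{t\in B}\alpha_t\|\psi(\beta_t)-\psi(\beta_{t-1})\|_1\le\sum_iY_i,$$
where
$$Y_i=\mathbb E_U\sum_{t\in B}\alpha_t\mathbf 1\{|r_i(\beta_t)-U|\le\ell|u_t|\}.$$

Let $V(t',t)$ be the sum of the squared step lengths over $B\cap(t',t]$. Take $t_1<\dots<t_k$ in $B$. Given $x$, the residual $r(\beta_{t_1})$ has bounded density. The increments $r(\beta_{t_l})-r(\beta_{t_{l-1}})$ are jointly Gaussian. Their covariance is at least $\kappa^{-1}\operatorname{diag}(V(t_{l-1},t_l))$, because the coordinates of steps in $B$ occur only once. For fixed $U$, all $k$ indicators thus equal one with probability at most
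$$C\ell|u_{t_1}|\prod_{l=2}^k\frac{C\ell|u_{t_l}|}{\sqrt{V(t_{l-1},t_l)}}.$$

Cauchy–Schwarz gives $\sum_t\alpha_t|u_t|\le d$ and
$$\sum_{t>t'}\frac{\alpha_t|u_t|}{\sqrt{V(t',t)}}\le\Big(\sum_{t>t'}\frac{u_t^2}{V(t',t)}\Big)^{1/2}\le C\sqrt\ell.$$
The last bound holds because the inner sum is at most $1+\log(d^2/\min_Bu_t^2)$.

We now argue as in Khas'minskii's lemma. Apply Jensen's inequality in $U$, bound $e^z$ by $1+2z$ on $[0,1]$, and expand the product over $t$. This gives
$$\mathbb Ee^{Y_i/\ell^2}\le1+\frac{Cd}\ell\sum_{k\ge0}\Big(\frac C{\sqrt\ell}\Big)^k\le1+d.$$
Thus $\sum_iY_i\le\ell^2(nd+2p\ell^2)$, except with probability $e^{-2p\ell^2}$. A union bound over a $\frac12$-net of vectors $\alpha$ proves (7).

*Proof of (8).* We may assume $d\ge p\ell^4/n$. Let $w$ be the total displacement, and put $\varphi(\beta)=w^\top(\beta-\beta_0)/d$. Traverse the polygonal path, keeping the parts on which $\varphi$ sets a new record in $[0,d]$. Each step contributes at most one segment, and the images of these segments under $\varphi$ tile $[0,d]$.

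Discard steps along coordinates with $|w_j|<d/n^3$. This loses image length at most $Cm/n^3\le d/4$. Cut each remaining segment into pieces of length $|w_j|/(8\ell)$, and discard the first piece and the remainder. This loses at most $w_j^2/(4\ell d)$ per step, hence at most $d/4$ in all.

A surviving piece $e$ has a length $h_e$, a midpoint $\beta_e$, a coordinate $j(e)$ and an image of length $\iota_e=8\ell h_e^2/d$. We have $\iota_e\ge d/(8\ell n^6)$ and $d/2\le\sum_e\iota_e\le d$. For one observation, define
$$\mathcal E_e=\{|r(\beta_e)-U|\le h_e/4,\ |x_{j(e)}|\ge1\},\qquad W=\mathbb E_U\sum_eh_e\mathbf 1_{\mathcal E_e}.$$

On $\mathcal E_e$, the function $r-U$ changes sign inside $e$, and its magnitude at the start of that step is at least $h_e$. This happens for at most one piece per step. Averaging over $U$, the observation contributes at least $W$ to $\sum_tD(\beta_{t-1},\beta_t)$.

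For fixed $U$, the density bounds give
$$ch_e\le P(\mathcal E_e)\le Ch_e,\qquad P(\mathcal E_e\cap\mathcal E_{e'})\le\frac{Ch_eh_{e'}}{|\varphi(\beta_e)-\varphi(\beta_{e'})|}\quad(e\ne e').$$
The images do not overlap, so comparison with an integral yields
$$\sum_{e'\ne e}\frac{\iota_{e'}}{|\varphi(\beta_e)-\varphi(\beta_{e'})|}\le4\log\frac{2d}{\iota_e}\le C\ell .$$
Therefore $\mathbb EW\ge cd^2/\ell$ and $\mathbb EW^2\le Cd^3/\ell$.

Independent copies of a nonnegative variable satisfy (Maurer, 2003)
$$P\Big(\sum_iW_i\le\tfrac n2\mathbb EW\Big)\le\exp\Big(-\frac{n(\mathbb EW)^2}{8\,\mathbb EW^2}\Big).$$
The right side is at most $e^{-cnd/\ell}\le e^{-cp\ell^3}$, which proves (8). □

Now run $m$ exact steps. Write $g_t=\nabla f(\beta_t)$ and $\Delta=f(\beta_0)-f(\beta_m)$. The path is short except with probability at most $p/\lfloor\ell\rfloor!$. That event is negligible below, since all quantities are at most $n^C$.

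Each coordinate is used exactly once with probability at least $c$. Since $(g_t)_{j_t}=0$,
$$c\|g_0\|_2^2\le2\,\mathbb E\sum_{t\le m}(g_0-g_{t-1})_{j_t}^2+2\,\mathbb E\sum_{t\in B}(g_{t-1}-g_t)_{j_t}^2 .$$
The first expectation equals $p^{-1}\sum_t\mathbb E\|g_0-g_{t-1}\|_2^2$, because $j_t$ is uniform given the past. Bound it by Lemma A.1(e), and bound the second by (7) and $|x_{ij}|\le\ell$. Applying (8) to every initial segment of the path gives
$$\|g_0\|_2^2\le\Lambda(n\,\mathbb E\Delta+p^2).$$
Divide by $n^2$. The rest of the sweep cannot increase $F$, so (2) follows. □

### B.2. Proof of Theorem 3.1

Given the noise, $\Sigma^{-1/2}\nabla f(\beta^*)$ is a centered Gaussian vector with covariance at most $nI$. Its norm is at most $2\sqrt{np}$ with probability tending to one. Lemma A.1(d) and convexity then give
$$\mathcal R(\widehat\beta)\le Cp/n,\qquad\Gamma(\beta^*)\le Cp/n.\tag{9}$$

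*Part (a).* Put $\nu=(p\ell/n)^2$. Lemma A.1(d) gives
$$\|\beta-\widehat\beta\|_\Sigma^2\le C(\Gamma(\beta)+\nu)\quad\text{on }\mathcal L.\tag{10}$$
Since $\Gamma\le\|\nabla F\|_2\|\beta-\widehat\beta\|_2$, we obtain
$$\|\nabla F\|_2^2\ge\frac{c\mu\Gamma^2}{\Gamma+\nu}\ge c\mu(\Gamma-\nu).$$
Iterating (2) now yields
$$\mathbb E\Gamma(\beta_{Tp})\le Ce^{-\mu T/\Lambda}+\frac{\Lambda p^2}{n^2\mu}.$$

By Lemma A.1(b), at most $Cp\ell$ residuals lie in $[-\delta,\delta]$ at any point. So the second derivative of $F$ along a coordinate is at most $\Lambda p/(n\delta)$. Each step then gains at least $n\delta\|\nabla F\|_2^2/(\Lambda p^2)$ in expectation, as in Nesterov (2012). Hence
$$\mathbb E\Gamma(\beta_{Tp})\le Ce^{-\mu n\delta T/(\Lambda p)}+\nu.$$
Combining these two bounds with (9) and (10) proves (a).

*Part (b).* Let $\Lambda_1$ be $\ell$ times the factor in (1). Take
$$\theta=\frac p{n\mu\Lambda_1},\qquad\beta^*=\theta v,\qquad\gamma=\|\beta^*\|_\Sigma=\theta\sqrt\mu .$$
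We prove the statement with $\Lambda=4\Lambda_1^2$. The conditions on $\mu$ give $p/n\le\gamma^2\le1$.

The function $z\mapsto\mathbb EH(\varepsilon+z)$ has a bounded second derivative, and $x^\top\beta^*$ is centered. Thus $F(0)-F(\beta^*)$ has mean at most $C\gamma^2$ and variance at most $\gamma^2/n$. Chebyshev's inequality and (9) give $\Gamma(0)\le C\gamma^2$ with probability tending to one.

Over the stated number of sweeps, both terms in the bracket of (1) are at most $C\theta/\Lambda_1$. Since $v$ is delocalized,
$$\mathbb E\max_t|v^\top\beta_t|\le\frac\kappa{\sqrt p}\,\mathbb E\sum_t|u_t|\le\frac{C\theta}\ell .$$
With probability tending to one, the maximum is at most $\theta/2$. Then
$$\mathcal R(\beta_t)\ge\mu(\theta-v^\top\beta_t)^2\ge\gamma^2/4,$$
which is (3). □

## C. Proof of Theorem 3.2

*Part (a).* At every iterate, Theorem 2.1 gives $\|\nabla F\|_\infty\ge\sqrt p/(n\Lambda)$ and $\|\nabla F\|_2\ge p/(n\Lambda)$. Since $\|w\|_1\le\sqrt p\|w\|_2$, either condition makes the step lower $F$ by at least $\sqrt p\|w\|_1/(n\Lambda)$. Summing proves the length bound. The proof of Theorem 3.1(b) now applies with no limit on time.

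*Part (b).* Constants may now depend on $\omega$. Let $\eta=\min\{\omega,1-\omega\}$, and let $\chi=ck_0/n$ with $c$ small. By Chernoff's bound, with probability tending to one, each column has fewer than $k_0/2$ entries of magnitude at most $\chi$.

By convexity, a damped step gains at least $\omega$ times as much as the exact step. So Lemma A.2 holds with an extra factor $\omega$.

Let $a>0$ be the length of the exact step at time $t$, and put $h=\chi\eta a/2$. If $\beta_t$ is open at $h$, then $h\le b(\beta_t)$.

Otherwise, at least $k_0/2$ rows have $|r_i(\beta_t)|\le h$ and $|x_{ij_t}|>\chi$. Along the exact step, each of these residuals vanishes within $\eta a/2$ of the position $\omega a$. It therefore vanishes at a position in $[\eta a/2,\,a-\eta a/2]$, and it contributes at least $h$ to the exact decrease.

In both cases,
$$h\le b(\beta_t)+\frac{2\Delta_t}{\omega k_0}.$$
Sum over $t$, and apply Lemma A.2 at step $t+1$. This gives
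$$\mathbb E\sum_{t=1}^\infty|u_t|\le\frac{C\ell\,n\Gamma(\beta_0)}{\chi k_0}\le\frac{\Lambda n^2}p\,\Gamma(\beta_0),$$
which is the stated length bound.

For the last assertion, $\|\beta^*\|_\Sigma=1$ and $\Gamma(0)\le C$. Hence
$$\mathbb E\sup_t|v^\top\beta_t|\le\Lambda n^2/p^{3/2}=o(\mu^{-1/2}),$$
provided the power of $\ell$ in the condition on $\mu$ is large enough. By Markov's inequality, with probability tending to one,
$$\mathcal R(\beta_t)\ge\mu\big(\mu^{-1/2}-v^\top\beta_t\big)^2\ge\tfrac14\quad\text{for all }t.\qquad\square$$
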